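# On the Computational Power of Analog Symmetric Hopfield Nets with Constant-Size Weights

Claude

*Autonomous unpublished manuscript*

We ask whether a symmetric network needs large weights to carry out a long computation. Binary Hopfield nets do, and such a net with an $M$-bit representation changes its state only $2^{O(\sqrt M)}$ times before it converges. We show that analog Hopfield nets do not. Using bounded degree and a fixed finite set of weights, we construct nets in which a neuron swings between 0 and 1 as many as $2^{\Omega(M)}$ times, and we prove a matching $2^{O(M)}$ upper bound. Nets of this kind simulate any convergent asymmetric binary network with a linear increase in representation length, whereas binary Hopfield nets require a quadratic increase. The entire simulation dissipates less than one unit of energy. Its running time is quadratic in the number of simulated steps, which we show to be unavoidable. Finally, we extend the simulation to sequential updates and continuous time.

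## 1 Introduction

A neural network with symmetric weights has an energy function that never increases during its computation (Hopfield, 1982, 1984). Besides guaranteeing convergence, the energy acts as a budget. In a binary net with integer weights it is spent in whole units, so the length of a computation is limited by the size of the weights. Accordingly, polynomial-size binary Hopfield nets compute the class PSPACE/poly if their weights are unrestricted, but only P/poly if their weights are polynomially bounded (Orponen, 1996).

Šíma, Orponen, and Antti-Poika (2000) showed that any convergent asymmetric network of $n$ binary neurons can be simulated by a Hopfield net of $6n+2$ neurons. Their simulation is driven by a symmetric counter with exponentially growing weights (Goles & Martínez, 1989). They also proposed measuring a net by the length $M$ of its bit representation. They proved that binary Hopfield nets converge within $2^{O(\sqrt M)}$ steps, exhibited analog nets that converge later, and suggested that analog nets may therefore be more efficient.

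Their analog net, however, is the binary counter run in slow motion. It has $O(M^{1/3})$ neurons and counts no further than the binary original. The later constructions for continuous-time Hopfield nets also rest on counters with exponential weights (Šíma & Orponen, 2003a, 2003b). Exponentially graded weights likewise underlie the hardness of finding stationary points of quadratic programs over a cube (Fearnley, Goldberg, Hollender, & Savani, 2024). Scaling such an energy function down saves no bits, since it only moves the digits behind the radix point.

In this article we ask whether an analog Hopfield net can *do more* than a binary one of the same length, and whether it needs long weights at all. The definitions are collected in section 2.

In section 3 we build a gear train out of neurons. Each wheel turns three times as fast as the previous one, and all stages use the same weights. The last wheel makes $2^{\Omega(M)}$ revolutions while the net dissipates less than one unit of energy.

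In section 4 the gear train drives our main construction. Any convergent binary network of length $M$, symmetric or not, is simulated exactly by an analog Hopfield net of length $O(M)$ with bounded degree and weights from a fixed finite set. Even a single weight value suffices. A binary Hopfield net may need length $\Omega(M^2)$ for the same task. Thus, when size is counted in bits, symmetry costs only a constant factor for analog nets, but not for binary ones.

In section 5 we show that these results are optimal. No analog Hopfield net makes more than $2^{O(M)}$ swings, and the quadratic slowdown of the simulation is forced by its small dissipation.

In section 6 we prove that the computation is performed along every route that leads downhill from the initial state to a stable state. This covers sequential and continuous-time dynamics. In all these modes, polynomial-size analog Hopfield nets with constant-size weights recognize every language in PSPACE/poly.

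Several of the underlying ideas have a history elsewhere. That slow switching dissipates little energy is the principle of adiabatic logic (Athas, Svensson, Koller, Tzartzanis, & Chou, 1994). Bennett (1982) described a clockwork computer driven by an arbitrarily weak force. Passing data through three overlapping clock phases goes back to the parametron (Goto, 1959). Noorman, Hulse, Jayaraman, Romani, and Hermundstad (2024) showed that a few suitably tuned threshold-linear neurons can have an exactly flat ring of stable states. Our technical contribution is to couple such rings by exact gears, and to load them with data, within a single quadratic energy function.

## 2 Basic Notions

A network of $n$ neurons is given by a weight matrix $W$ and a bias vector $b$. It is a *Hopfield net* if $W$ is symmetric. Except in section 6, we use the fully parallel mode

$$y(t+1)=\sigma(Wy(t)+b), \tag{2.1}$$

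where $\sigma$ is applied to the excitation of each neuron separately. In a *binary* network, $\sigma(\xi)$ is 1 for $\xi\ge0$ and 0 otherwise. In an *analog* network the states lie in $[0,1]^n$, and $\sigma(\xi)=\min(1,\max(0,\xi))$ is the saturated-linear function.

The energy of an analog Hopfield net is

$$E(y)=\tfrac12\|y\|^2-\tfrac12y^TWy-b^Ty, \tag{2.2}$$

so that equation 2.1 reads $y\mapsto\sigma(y-\nabla E(y))$. Every quadratic polynomial is, up to an additive constant, the energy of exactly one net, and we shall specify nets by their energies. A state is *stable*, that is, fixed by the update, if and only if

$$\partial E/\partial y_j\ge0\ \text{ whenever } y_j<1,\qquad \partial E/\partial y_j\le0\ \text{ whenever } y_j>0. \tag{2.3}$$

A computation that converges to $y^*$ *dissipates* the energy $E(y(0))-E(y^*)$.

The *length* $M$ of a network is the number of its neurons plus the total number of digits in its nonzero weights and biases, written in binary with a radix point. Absent connections cost nothing. Charging also for the endpoints of each connection would lengthen our nets by a logarithmic factor, and the separations from binary nets would persist. The nets of a family are called *bounded* if their degrees are at most a fixed constant and their weights and biases come from a fixed finite set of binary numerals. Bounded nets have $M=O(n)$.

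We measure the work done in a computation by its *activity*

$$A=\sum_{t\ge0}\|y(t+2)-y(t)\|_1. \tag{2.4}$$

States two steps apart are compared because a Hopfield net may end in a cycle of length two (Goles, Fogelman, & Pellegrin, 1985; Koiran, 1994). A binary Hopfield net with convergence time $T$ has $T\le A\le nT$. An analog net, in contrast, gains no activity by merely making its transitions slowly.

## 3 An Analog Gear Train

In the symmetric counter, each stage overpowers all the faster stages, which is why the weights grow. In a mechanical gear train the forces also change geometrically from stage to stage, yet all the gears can be alike. The following theorem realizes such a train as a Hopfield net.

**Theorem 1.** *For every $k\ge2$ there is a bounded analog Hopfield net with $9k+1$ neurons whose computation from the zero state converges, dissipates less than one unit of energy, and makes one neuron swing between the values 0 and 1 a total of $3^{k-2}$ times. Its activity is therefore $2^{\Omega(M)}$.*

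We describe a slightly more general mechanism, which will be used again in section 4.

**3.1 Wheels and Links.** A *wheel* consists of nine neurons $u_0,\dots,u_8$. We extend the indexing to all integers by $u_{j+9}=1-u_j$, and use any nine consecutive $u_j$ as coordinates. Since $\sigma(1-\xi)=1-\sigma(\xi)$, the update has the form $u_j\mapsto\sigma(u_j-\partial E/\partial u_j)$ for every integer $j$. The energy of a wheel is

$$P(u)=\frac12\sum_{j=0}^{8}(u_j+u_{j+1}-2u_ju_{j+1})-\frac12. \tag{3.1}$$

The summand has period 9 in $j$, and $\partial P/\partial u_j=1-u_{j-1}-u_{j+1}$.

To describe a wheel locally we choose an integer $a$, called its *sector*, and put

$$p=1-u_{a-1},\qquad f=u_a,\qquad \theta=a-p+f. \tag{3.2}$$

We call $\theta$ the *angle* and $u_{a+1},\dots,u_{a+7}$ the *idle* coordinates. Note that $u_{a+8}=p$.

For real $\theta$, the *standard state* $\gamma(\theta)$ is defined by $u_j=\sigma(\theta-j)$ for $\theta-9\le j\le\theta+8$. As $\theta$ grows, $u_j$ rises on $[j,j+1]$, equals 1 on $[j+1,j+9]$, falls on $[j+9,j+10]$, equals 0 on $[j+10,j+18]$, and repeats with period 18. The state $\gamma(0)$ has all nine neurons at 0. In any sector $a$ with $|a-\theta|\le1$, the state $\gamma(\theta)$ has zero idle coordinates, $p=\max(0,a-\theta)$, and $f=\max(0,\theta-a)$. Its angle is thus $\theta$.

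Next we couple wheels. Let

$$X_m(u)=3(u_m-u_{m+3}+u_{m+6}),\qquad Y_m(u)=u_{3m}+u_{3m+1}+u_{3m+2}.$$

A *link* $e$ from a wheel $u$ to a wheel $u'$ has a *ratio* $\rho\in\{1,3\}$. Put $\Delta_m=X_m(u)-Y_m(u')$ if $\rho=3$, and $\Delta_m=Y_m(u)-Y_m(u')$ if $\rho=1$. The energy of the link is

$$Q_e=\sum_{m=0}^{2}\left(\tfrac12\Delta_m^2+\Delta_m\Delta_{m+1}\right). \tag{3.3}$$

Since $X_{m+3}=3-X_m$ and $Y_{m+3}=3-Y_m$, we have $\Delta_{m+3}=-\Delta_m$, and the summand has period 3.

The *twist* of the link is $d_e=\rho\theta-\theta'$. The sectors $a,a'$ of its wheels *mesh* if $|3a-a'|\le2$ in the case $\rho=3$, and if $|a-a'|\le1$ in the case $\rho=1$. Integers nearest to $\theta$ and $\theta'$ mesh whenever $|d_e|<1$.

The *mechanism* has wheels $0,\dots,k$, with a link of ratio 3 from wheel $i-1$ to wheel $i$. Wheel $k$ is one of $N\le3^k$ wheels called *cells*, which are joined by links of ratio 1 into a connected graph of degree at most 8. Wheel 0 has just one real neuron $s=u_0$, its other eight being the constant 0. It is thus always in the state $\gamma(s)$, with sector 0 or 1 and angle $s$. The energy of the mechanism is

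$$H=\sum_wP(u^w)+\kappa\sum_eQ_e-\varepsilon s,\qquad \kappa=2^{-14},\quad\varepsilon=2^{-40}, \tag{3.4}$$

where $w$ ranges over the wheels. This defines a bounded net. We have not tried to optimize the constants.

Suppose that all coordinates lie in $[-0.01,1.01]$. Then $|\Delta_m|<7$. For each of the at most nine links at a wheel, a given neuron occurs in just one of $\Delta_0,\Delta_1,\Delta_2$, with a coefficient of absolute value at most 3. The links therefore contribute at most $9\cdot63\kappa<0.05$ to a partial derivative. In every wheel other than wheel 0 we obtain

$$\left|\frac{\partial H}{\partial u_j}-(1-u_{j-1}-u_{j+1})\right|<0.05,\qquad\left|\frac{\partial H}{\partial u_j}\right|<1.1. \tag{3.5}$$

The next lemma says that one fixed polynomial acts as a system of ideal springs in all sectors at once.

**Lemma 1.** *If the sectors mesh on every link and all idle coordinates vanish, then*

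$$H=\sum_wp_wf_w+U(\theta),\qquad\text{where}\quad U(\theta)=\frac\kappa2\sum_ed_e^2-\varepsilon\theta_0. \tag{3.6}$$

**Proof.** Consider a wheel in sector $a$. It has $u_j=1$ for $a-8\le j\le a-2$. Within one period, the summand of equation 3.1 can be nonzero only for $j=a-2,a-1,a$, where it equals $p$, $1-p-f+2pf$, and $f$. Hence $P=pf$. Direct substitution also gives

$$X_{a+1}=0,\qquad X_{a-1}+X_a=3\theta-3(a-1),$$

and, for every integer $c$ with $|a-3c|\le2$,

$$Y_{c+1}=0,\qquad Y_{c-1}+Y_c=\theta-3(c-1).$$

For a link with sectors $a,a'$, take $c=a$ if its ratio is 3, and take $c$ with $|a-3c|\le1$ if its ratio is 1. In both cases $|a'-3c|\le2$, so $\Delta_{c+1}=0$ and $\Delta_{c-1}+\Delta_c=d_e$. Summing equation 3.3 over $m=c-1,c,c+1$ yields $Q_e=d_e^2/2$. ∎

**3.2 The Motion of the Mechanism.** The *force* on wheel $w$ is $F_w=-\partial U/\partial\theta_w$. Let $R_i=3^i$ for $i=0,\dots,k$, and let $R_w=3^k$ for every cell $w$. Adding a multiple of the vector $R$ to $\theta$ changes no twist. Consequently, for every $\theta$,

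$$\sum_wR_wF_w=\varepsilon. \tag{3.7}$$

**Lemma 2.** *In the computation from the zero state, every wheel $w$ is always in a standard state $\gamma(\theta_w(t))$. The angles start at 0, never decrease, grow by at most $\varepsilon$ per step, and tend to $R_w$. The angles of any two cells differ by less than 1, and $\theta_k\ge3^k/2$ after $O(N9^k)$ steps.*

**Proof.** We first study the recursion

$$\theta_w(t+1)=\theta_w(t)+F_w\quad(w\ne0),\qquad\theta_0(t+1)=\min(1,\theta_0(t)+F_0), \tag{3.8}$$

with $\theta(0)=0$, and then verify that the net follows it.

The Hessian $\Lambda$ of $U$ has nonpositive off-diagonal entries and diagonal entries at most $10\kappa$. Hence $I-\Lambda$ is entrywise nonnegative. Initially $F\ge0$. If $F\ge0$ at some time, the increment $\delta$ of the angles satisfies $0\le\delta\le F$, and the next force vector is $(F-\delta)+(I-\Lambda)\delta\ge0$. So the forces remain nonnegative, and by equation 3.7 they are at most $\varepsilon$.

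Let $d_i$ be the twist of the link from wheel $i-1$ to wheel $i$. Summing $R_wF_w$ over wheel $i$ and all wheels beyond it gives

$$\kappa3^id_i=\sum_{w\notin\{0,\dots,i-1\}}R_wF_w\in[0,\varepsilon]. \tag{3.9}$$

Let $S$ be the set of cells whose angles are below some threshold, and let $\partial S$ be the set of ratio-1 links with exactly one end in $S$. Since $d_k\ge0$,

$$\kappa\sum_{e\in\partial S}|d_e|\le\sum_{w\in S}F_w\le3^{-k}\varepsilon. \tag{3.10}$$

Every ratio-1 link with nonzero twist belongs to such a set $\partial S$. Thus all twists are at most $\varepsilon/\kappa<1$ in absolute value, and two cells differ in angle by at most $N3^{-k}\varepsilon/\kappa<1$.

The angles are therefore bounded, and being monotone, they converge. In the limit $F_w=0$ for $w\ne0$. Then $F_0=\varepsilon$, which forces $\theta_0=1$, and all twists vanish by equations 3.9 and 3.10. So $\theta(t)\to R$. Until $\theta_0$ reaches 1, the inner product $\langle R,\theta\rangle$ grows by exactly $\varepsilon$ per step. It never exceeds $\|R\|^2\le(N+1)9^k$, so $\theta_0=1$ after $O(N9^k)$ steps. At that time $\theta_k=3^k-\sum_i3^{k-i}d_i\ge3^k/2$.

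Now suppose that the wheels are in the states $\gamma(\theta_w(t))$. Choose the nearest integers as sectors; these mesh. The two neighbors of an idle coordinate sum to at most $1/2$. By equation 3.5 its partial derivative is positive, so it stays at 0. By lemma 1,

$$\frac{\partial H}{\partial u_{a-1}}=-f-F_w,\qquad\frac{\partial H}{\partial u_a}=p-F_w. \tag{3.11}$$

The excitations of $u_{a-1}$ and $u_a$ are therefore $\theta_w+F_w-(a-1)$ and $\theta_w+F_w-a$. Since $|\theta_w+F_w-a|\le1$, the new state of the wheel is $\gamma(\theta_w+F_w)$. Finally, $s$ becomes $\sigma(s+F_0)$. This is equation 3.8. ∎

**Proof of Theorem 1.** Take $N=1$. By lemmas 1 and 2, the net converges and its energy falls from 0 to $-\varepsilon$. Neuron $u_0$ of wheel $k$ makes one full swing on each angle interval $[9m,9m+1]$ with $0\le m<3^{k-2}$. It rests for more than two steps between swings, so each swing contributes at least 1 to the activity. ∎

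## 4 A Simulation of Asymmetric Networks by Bounded Nets

The simulations of Orponen (1996) and Šíma et al. (2000) use a strong clock to force signals in one direction, and they spend energy at every step. Our cells receive only an exponentially small force, so the data must not resist their motion at all. We arrange this by adding only energy terms that vanish throughout a correct computation.

**Theorem 2.** *For every binary network of length $M$, with possibly asymmetric weights, and every $t^*\ge1$, there exist a bounded analog Hopfield net with $O(M+\log t^*)$ neurons and times $T_0<\dots<T_{t^*}=O(M^3t^{*2})$ with the following properties. Let $\tilde y(0),\tilde y(1),\dots$ be any computation of the binary network, and start the Hopfield net in a binary state that encodes $\tilde y(0)$ bit by bit. Then its output neurons have exactly the states $\tilde y(\tau)$ at time $T_\tau$. The Hopfield net converges and dissipates less than one unit of energy. If $\tilde y(t^*)$ is stable, the outputs eventually remain equal to it.*

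A convergent computation of $n$ binary neurons is stable by time $2^n$. With $t^*=2^n$, a single Hopfield net of length $O(M)$ thus simulates all of them.

We begin with a standard reduction. A *Boolean network* has $N$ nodes whose bits evolve in *stages* $r=0,1,\dots$ by $x_v(r+1)=g_v(x_{I(v)}(r))$. Here each $g_v$ is a nonconstant Boolean function, each input set $I(v)$ has at most three elements, and each node belongs to at most three input sets.

**Lemma 3.** *For a binary network of length $M$ there are a Boolean network with $O(M)$ nodes and a positive multiple $D=O(M)$ of 3 with the following property. For each neuron $j$, some node $o_j$, which copies a single input, satisfies $x_{o_j}(D\tau+i)=\tilde y_j(\tau)$ for all $\tau\ge0$ and $1\le i\le D$.*

**Proof.** One update is computed by a circuit of size $O(M)$ with fan-in and fan-out at most two. Indeed, for each neuron we add the positive and the negative terms of its excitation separately, column by column, and compare the two sums. Each full adder reduces the number of bits by one, and each column needs at most one half adder.

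Make the gates into nodes, with constants represented by nodes that copy themselves, and let $D$ exceed the depth of the circuit. Store $\tilde y_j$ in a multiplexer node that keeps its value unless a select signal is on, in which case it takes the circuit's output. This node is read by itself, by $o_j$, and by one input gate of the circuit. A ring of $D$ copying nodes carrying a single 1, followed by a balanced tree of copying nodes, turns all select signals on at the stages $r\equiv-1\pmod D$. The multiplexers are initialized with $\tilde y(0)$ and the other nodes with suitable constants. ∎

**Proof of Theorem 2.** Take the Boolean network of lemma 3 and build a mechanism with one cell for each of its $N$ nodes. Link the cells along a path, and also link every cell to the cells of its inputs, omitting loops. Let $k$ be least such that $3^k\ge\max(N,12(Dt^*+2))$.

In each cell put $\ell_r=u_{6r-6}$. These *levels* depend only on $r$ modulo 3, and they are $\ell_0=1-u_3$, $\ell_1=u_0$, and $\ell_2=u_6$. In the state $\gamma(\theta)$, the level $\ell_r$ behaves as follows:

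$$\begin{array}{ll}\text{it rises on }[6r-6,\,6r-5],&\text{equals 1 on }[6r-5,\,6r+3],\\ \text{falls on }[6r+3,\,6r+4],&\text{equals 0 on }[6r+4,\,6r+12].\end{array} \tag{4.1}$$

We replace the neurons $u_0,u_3,u_6$ of cell $v$ by three *registers*. Register $r$, with $r$ taken modulo 3, has a neuron $z_{v,r,\alpha}$ for each *symbol* $\alpha\in\{0,1\}^{I(v)}$, and we substitute $\ell_r=\sum_\alpha z_{v,r,\alpha}$ in $H$. The following pairs of neurons are said to *conflict*:

1. two different neurons of the same register;
2. $z_{v,r,\alpha}$ and $z_{v',r-1,\alpha'}$, where $v'\in I(v)$ and $g_{v'}(\alpha')$ differs from the $v'$-component of $\alpha$.

Let $C$ be the sum of the products of all conflicting pairs. The simulating net has the energy

$$E=H+3C. \tag{4.2}$$

It is bounded and has $O(N+k)=O(M+\log t^*)$ neurons.

The *correct symbol* of node $v$ at stage $r\ge1$ is $\alpha_v(r)=x_{I(v)}(r-1)$. For $r=0$ choose a symbol with $g_v(\alpha_v(0))=x_v(0)$, and for $r=-1$ choose any symbol. Then $g_v(\alpha_v(r))=x_v(r)$ for all $r\ge0$. Initially the neurons $z_{v,0,\alpha_v(0)}$ are 1 and all others are 0. Every wheel is then in the state $\gamma(0)$, and $E=0$.

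The *current stage* of a register of cell $v$ is the representative $r$ of its residue class with $6r-7\le\theta_v<6r+11$. Its *correct neuron* is $z_{v,r,\alpha_v(r)}$. We claim that the wheel coordinates evolve exactly as in lemma 2, and that in each register only the correct neuron can be nonzero.

Assume this at time $t$. The updates of the neurons outside the registers depend only on the wheel coordinates, so they are as before. Consider a register of cell $v$ with current stage $r$ and level $\ell$, and put $\lambda=\partial H/\partial\ell$. In the mechanism of lemma 2 the next level is $\ell^+=\sigma(\ell-\lambda)$. In the present net, a neuron $z$ of the register has excitation $z-\lambda-3c$, where $c\ge0$ is the sum of the states of the neurons in conflict with it.

*The correct neuron becomes $\ell^+$.* This is clear if $\ell^+=0$. Otherwise $6r-6-\varepsilon<\theta_v<6r+4$. Any nonzero register neuron, say in cell $v'$, is the correct neuron of a stage $r'$ with $6r'-6<\theta_{v'}<6r'+4$. The angles are nonnegative and $|\theta_v-\theta_{v'}|<1$, so $r,r'\ge0$ and $|r-r'|\le1$. Correct neurons of such stages do not conflict. Hence $c=0$, as required.

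*Every other neuron of the register stays at 0.* There are three cases.

- If $\theta_v\le6r-5$, then $r\ge1$ and the registers of stage $r-1$ have level 1 in all input cells. An incorrect symbol conflicts with one of their correct neurons. So $c\ge1$, and the excitation is negative by equation 3.5.
- If $6r-5<\theta_v\le6r+3$, the correct neuron of the register itself is 1, and again $c\ge1$.
- If $\theta_v>6r+3$, then $\ell^+\le\ell<1$, because the wheel never turns backward. This implies $\lambda\ge0$, so the excitation is at most 0.

The current stage changes only while the level is 0, and so the claim follows by induction.

The output neurons are the neurons $z_{o_j,2,1}$. For $0\le\tau\le t^*$, put $r=D\tau+2$ and let $T_\tau$ be the first time at which $\theta_k\ge6r-1$. This time does not depend on $\tilde y(0)$. All cells then have angles in $[6r-5,6r+3]$, so output $j$ equals $x_{o_j}(r)=\tilde y_j(\tau)$. Since $6r\le3^k/2$, lemma 2 gives $T_\tau=O(N9^k)=O(M^3t^{*2})$.

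The cell angles increase to $3^k$, and the net converges to a state with $C=0$ and $E=-\varepsilon$. As $3^k\equiv9\pmod{18}$, we have $3^k=6r-3$ for a stage $r\equiv2\pmod3$ with $r>Dt^*$. By equation 4.1 the outputs eventually remain equal to the bits $x_{o_j}(r)$. These form $\tilde y(t^*)$ if that state is stable. ∎

The variety of the weights is inessential as well.

**Corollary 1.** *The nets of theorems 1 and 2 can be simulated step for step, with a constant factor increase in size, by simple graphs of bounded degree in which every vertex obeys*

$$x_i(t+1)=\max\Big(-1,\ \min\Big(1,\ \varepsilon\sum_{j\sim i}x_j(t)\Big)\Big). \tag{4.3}$$

**Proof.** Pass to the bipolar states $x=2y-1$, which changes only the biases. Supply each new bias $b_j'$ through a private neuron, which is held at 1 by the feedback $1+|b_j'|$. Then replace each neuron by a pair with states $x_j$ and $-x_j$. A positive weight joins the members of equal sign, and a negative weight is replaced by its absolute value between members of opposite sign. Every weight is now $d\varepsilon$ for an integer $0\le d\le K$, with $K$ a constant.

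Finally, replace each neuron by a group of $2K$ copies. Realize a weight $d\varepsilon$ by a $d$-regular bipartite graph between two groups, or by a $d$-regular graph within the group in the case of a feedback. Copies that start in the same state remain in the same state. ∎

The binary counterpart of equation 4.3 is majority voting, which converges in $O(n)$ steps on every graph of bounded degree (Goles et al., 1985).

## 5 Upper Bounds on the Activity

We now compare these constructions with what is possible in general. Part (a) of the next theorem is due to Šíma et al. (2000); we include a short proof that also covers fractional weights. Part (b) adapts the method of Łojasiewicz (1984) for bounding the length of gradient trajectories. Uniform bounds of this type for polynomial gradient flows were given by D'Acunto and Kurdyka (2006). Our bound holds for every initial state and does not depend on the precision of the weights.

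**Theorem 3.**

*(a) A binary Hopfield net of length $M$ has convergence time and activity $2^{O(\sqrt M)}$.*

*(b) An analog Hopfield net with $n$ neurons and real weights has activity $O(n^39^n\omega)$, where $\omega=1+\|W\|+\|b\|$. In particular, a net of length $M$ has activity $2^{O(M)}$.*

*(c) Suppose that a convergent computation of an analog Hopfield net dissipates energy $\mathcal E$, and that a fixed set of neurons shows $m\ge2$ different binary patterns by time $T$. Then $T\mathcal E\ge(m-2)^2/16$.*

**Proof.** (a) The quantity $-y(t)^TWy(t+1)-b^T(y(t)+y(t+1))$ changes in one step by $-\langle y(t+2)-y(t),\,Wy(t+1)+b\rangle\le0$. Equality requires $y(t+2)\ge y(t)$ in every coordinate, so before convergence it can hold at most $2n$ times in a row. The quantity is a combination of the weights and biases with coefficients in $\{0,-1,-2\}$. At most $\sqrt M$ of these numbers have more than $\sqrt M$ digits, and they contribute one of at most $3^{\sqrt M}$ values. The others contribute a multiple of $2^{-\lceil\sqrt M\rceil}$ of absolute value at most $2M2^{\sqrt M}$. So only $2^{O(\sqrt M)}$ values occur.

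(b) We use the two-step energy (Marcus & Westervelt, 1989; Koiran, 1994)

$$G(x,y)=\tfrac12\|x\|^2+\tfrac12\|y\|^2-x^TWy-b^T(x+y).$$

Put $G_t=G(y(t),y(t+1))$, and for $t\ge1$ put $h_t=G_{t-1}-G_t$ and $\delta_t=\|y(t+1)-y(t-1)\|$. The function $G$ is symmetric in its two arguments, and $y(t+1)$ minimizes the 1-strongly convex function $G(y(t),\cdot)$ over the cube. Hence

$$h_t\ge\delta_t^2/2. \tag{5.1}$$

Let $\Phi$ be the face of $[0,1]^{2n}$ that contains $(y(t),y(t+1))$ in its relative interior. At this point, the derivative of $G$ in an unsaturated coordinate of $y(t+1)$ is 0. In an unsaturated coordinate $j$ of $y(t)$ it is $(W(y(t-1)-y(t+1)))_j$. So the gradient of $G$ along $\Phi$ has norm at most $\omega\delta_t$.

On each face, fix orthonormal coordinates $\zeta_i$, centered at its midpoint, in which $G=c_\Phi+\sum_iq_i(\zeta_i)$ with polynomials $q_i$ of degree at most 2. There are at most $2n$ coordinates, and on the face $|\zeta_i|\le L=\sqrt n$. Let $\mu_i$ be the maximum of $|q_i'|$ on $[-L,L]$, and let $\zeta_i^*$ be a point of this interval where $|q_i'|$ is least. Adjust the constants so that $q_i(\zeta_i^*)=0$. On this interval

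$$|q_i'(\zeta)|=|q_i'(\zeta_i^*)|+|q_i''|\,|\zeta-\zeta_i^*|.$$

It follows that $|q_i(\zeta)|\le|\zeta-\zeta_i^*|\,|q_i'(\zeta)|$ and $\mu_i|\zeta-\zeta_i^*|\le2L|q_i'(\zeta)|$. Together these give

$$\mu_i|q_i(\zeta)|\le2L\,q_i'(\zeta)^2. \tag{5.2}$$

Put the time $t$ in class $(\Phi,0)$ if $G_t=c_\Phi$. Otherwise put it in a class $(\Phi,i)$ for which $|q_i|$ is largest at that time. There are at most $(2n+1)9^n$ classes. The first time of each class has $\delta_t\le\sqrt n$, and the later times of a class $(\Phi,0)$ have $\delta_t=0$.

Consider a nonempty class $(\Phi,i)$ with $i\ge1$. Write $c=c_\Phi$, $\mu=\mu_i>0$, and $K=4n^{3/2}$. By equation 5.2, its times satisfy

$$|G_t-c|\le\min(K\mu,\ K\omega^2\delta_t^2/\mu).$$

For the times after the first, the intervals $J_t=[G_t,G_{t-1}]$ therefore lie in $[c-K\mu,c+K\mu]$, and they have disjoint interiors. By equation 5.1, every $g\in J_t$ satisfies $|g-c|\le Bh_t$, where $B=1+2K\omega^2/\mu$. Thus $\int_{J_t}|g-c|^{-1/2}dg\ge\sqrt{h_t/B}\ge\delta_t/\sqrt{2B}$. Summing over these times,

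$$\sum\delta_t\le\sqrt{2B}\cdot4\sqrt{K\mu}=4\sqrt{2K\mu+4K^2\omega^2}.$$

The number $\mu$ is the size of a directional derivative of $G$ at a point of norm at most $3\sqrt n$, so $\mu\le3\sqrt n\,\omega\le K\omega$. The sum is therefore less than $10K\omega$. Adding over all classes and using $A\le\sqrt n\sum_t\delta_t$ proves the bound. A net of length $M$ has $n\le M$ and $\omega=2^{O(M)}$.

(c) We have $G_0\le G(y(0),y(0))=2E(y(0))$ and $G_t\to2E(y^*)$. Equation 5.1 then gives $\sum_t\delta_t^2\le4\mathcal E$. At least $m/2$ of the patterns occur at times of the same parity, so $\sum_{1\le t<T}\delta_t\ge m/2-1$. The Cauchy–Schwarz inequality yields $(m/2-1)^2\le4T\mathcal E$. ∎

By theorem 1 and part (b), the largest activity of an analog Hopfield net of length at most $M$ is $2^{\Theta(M)}$.

Next consider an ordinary ripple counter that stops on overflow. It is a convergent asymmetric network whose length $M$ is linear in its number of counter bits, and it passes through $2^{\Omega(M)}$ different states. By part (a), a binary Hopfield net that displays these states has length $\Omega(M^2)$. Theorem 2 displays them with length $O(M)$, which is optimal by part (b).

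Finally, a bounded net with $n$ neurons can dissipate only $O(n)$ energy. By part (c), it needs $\Omega(t^{*2}/n)$ steps to display $t^*$ different states and converge. For nets of the size in theorem 2, the exponent 2 in the running time thus cannot be lowered.

## 6 Sequential and Continuous-Time Dynamics

The proof of theorem 2 used the exact form of the parallel update. We now show that the energy landscape alone enforces the computation. Call a finite sequence of states a *descent* if it begins at the initial state, has $E\le0$ throughout, and changes each neuron by at most $10^{-3}$ from one state to the next.

Two standard dynamics give rise to descents. In *sequential* mode one neuron is updated at a time, in any order in which the gaps between the updates of each neuron are bounded. Our nets have $0\le\partial^2E/\partial y_j^2\le1$. Hence $E$ is nonincreasing along the segment traversed in an update, and a move of size $\delta$ lowers it by at least $\delta^2/2$. The moves therefore tend to 0, and every accumulation point is stable. In *continuous time* the dynamics is $\dot y=-y+\sigma(Wy+b)$, as in Šíma and Orponen (2003a). Here $\dot E\le-\|\dot y\|^2$, and every accumulation point is stable by LaSalle's principle. In both cases, we obtain a descent that ends in a stable state by finely sampling a long initial part of the path and appending a nearby accumulation point.

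**Theorem 4.** *Along any descent of the net of theorem 2, the wheels can be assigned angles that start at 0, change by less than 0.02 per step, and have the following properties.*

*(a) Every wheel $w$ is within $10^{-5}$ of $\gamma(\theta_w)$ in each coordinate, and every cell $v$ satisfies $|\theta_v-3^ks|<3^k/1000$.*

*(b) For $r\ge1$, in the first state with $\theta_v\ge6r-5$, the neuron $z_{v,r,\alpha_v(r)}$ has state at least 0.9, and the other neurons of its register are below 0.1.*

*(c) Every stable state of the descent has $s=1$.*

Thus no descent reaches a stable state before every cell has correctly computed all stages up to $Dt^*+2$.

**Proof.** (a) Let $\bar u$ denote the wheel coordinates with each level $\ell$ replaced by $\min(\ell,1)$. We compute the quantities of equation 3.2 from $\bar u$. In a register, the sum of the pairwise products is at least $\ell-1$, since this inequality is multilinear and holds for binary states. So the total excess of the levels over 1 is at most $C$.

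Call a state *admissible* for a meshing choice of sectors if all levels are at most 1.01, all idle coordinates are at most 0.1, and all $p,f$ are at most 0.6. For such a state, equation 3.5 gives $H(u)\ge H(\bar u)-1.1C$. It also shows that the derivative of $H$ in each idle coordinate stays above $1/4$ while the idle coordinates are lowered to 0. With lemma 1 we obtain

$$E\ge C+\frac14\sum_{\text{idle}}\bar u_j+\sum_wp_wf_w+\frac\kappa2\sum_ed_e^2-\varepsilon. \tag{6.1}$$

If $E\le0$, it follows that $C\le\varepsilon$, that the idle coordinates are at most $4\varepsilon$, that $\min(p,f)\le\sqrt\varepsilon<10^{-6}$, and that $|d_e|<2\cdot10^{-4}$. In particular, each $\bar u^w$ is within $10^{-6}$ of $\gamma(\theta_w)$, and no level exceeds $1+\varepsilon$.

The initial state is admissible with all sectors 0. Given an admissible state of the descent, use the integers nearest to its angles as the sectors for the next state. These mesh. A register has at most eight neurons, so the wheel coordinates of the next state are within 0.009 of $\gamma(\theta_w)$. That state is therefore admissible, and its angles differ from the old ones by less than 0.02. By induction, the estimates hold along the whole descent. Adding up the twists gives $|\theta_v-3^ks|<(3^k/2+N)\cdot2\cdot10^{-4}<3^k/1000$.

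(b) A descent may turn the wheels backward and refill erased registers with other symbols. We must show that this does not affect the future.

In a register of level $\ell\ge1-10^{-6}$, the largest state is at least $\sum z^2/\ell\ge\ell-2\varepsilon/\ell>0.9$. Call this neuron *dominant*. Every neuron in conflict with it is below $2\varepsilon$.

Call a pair $(v,r)$ *future* if $\theta_v<6r-5$, *held* if $6r-5\le\theta_v\le6r+3$, and *past* otherwise. We attach a symbol $\beta(v,r)$ to every pair that is not past. For a held pair, it is the symbol of the dominant neuron of register $r$. For a future pair, the pairs $(v',r-1)$ with $v'\in I(v)$ are not past, and we define recursively

$$\beta(v,r)=\big(g_{v'}(\beta(v',r-1))\big)_{v'\in I(v)}. \tag{6.2}$$

The recursion terminates because all pairs with sufficiently small $r$ are past. Equation 6.2 also holds for a held pair with $\theta_v<6r-4$, since its input pairs are then held and dominant neurons do not conflict.

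Suppose that $(v,r)$ is not past in either of two consecutive states. We show by induction on $r$ that $\beta(v,r)$ is the same in both. If the pair is held in both, the step is too small to change the dominant neuron. Otherwise $\theta_v<6r-4$ in both states. Then equation 6.2 holds in both, and the induction hypothesis applies.

Initially $\beta(v,r)=\alpha_v(r)$ for all $r\ge0$. A pair with $r\ge1$ is future until it is first held, so at that moment it still carries the correct symbol.

(c) Suppose that a state of the descent is stable and has $s<1$. A neuron in conflict with a dominant one has $\partial E/\partial z\ge2.7-1.1>0$, so it is 0 by condition 2.3. In particular, no level exceeds 1, and $u=\bar u$.

A positive idle coordinate could be lowered by moving one neuron without increasing $C$. This is clear outside the registers. If the coordinate is a level, we lower a positive neuron of the register. If it is 1 minus a level, we raise the dominant neuron. Since the derivative of $H$ in an idle coordinate is positive, stability forces all idle coordinates to vanish, and equation 3.11 applies.

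By equation 3.7, some wheel $w$ has $F_w>0$. It is not wheel 0, for otherwise raising $s$ would lower the energy. In wheel $w$, take $j=a-1$ if $p>0$, and $j=a$ otherwise. Then $u_j<1$ and $\partial H/\partial u_j\le-F_w<0$. To contradict stability, it suffices to raise $u_j$ by moving one neuron without increasing $C$.

This is immediate unless $w$ is a cell $v$ and $u_j$ is a level, say $j=6r-6$. In that case $a\in\{6r-6,6r-5\}$, the pairs $(v',r-1)$ with $v'\in I(v)$ are held, and equation 6.2 holds. Raise the neuron $z_{v,r,\beta(v,r)}$. The neurons in conflict with it are of three kinds:

- other neurons of its register, each of which conflicts with a dominant neuron of an input cell;
- nondominant neurons of register $r-1$ in the input cells;
- neurons of register $r+1$ in the cells that read $v$.

Neurons of the first two kinds are 0 because they conflict with dominant ones. A cell that reads $v$ has its sector in $[6r-7,6r-4]$ by meshing, so its level $\ell_{r+1}=u_{6r}$ is idle and equals 0. Hence $C$ does not increase, which is the desired contradiction. ∎

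With the registers omitted, the proofs of parts (a) and (c) apply to the net of theorem 1. Every descent from its initial state to a stable state therefore has length $2^{\Omega(M)}$.

**Corollary 2.** *In each of the fully parallel, sequential, and continuous-time modes, every language in PSPACE/poly is recognized by a family of bounded analog Hopfield nets of polynomial size. The answer is given by the side of $1/2$ on which one designated neuron eventually stays.*

**Proof.** For each input length, such a language is recognized by a polynomial-size binary network that simulates a space-bounded machine. The network converges within exponentially many steps, and its accept bit remains 0 unless and until the machine accepts. Theorem 2 settles the parallel case.

For the other two modes, let $o$ be the node of lemma 3 that copies the accept bit, with initial value 0. On accepted inputs it becomes 1 by some exponential stage $r^*$. Choose $t^*$ so that $3^k\ge18r^*$, and delete the three neurons $z_{o,r,1}$. A descent of the reduced net is a descent of the full net with these neurons at 0, so parts (a) and (b) of theorem 4 remain valid.

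On an accepted input, part (b) prevents $\theta_o$ from ever reaching $6r^*$. By part (a), $s$ stays below 0.34.

On a rejected input, $\beta(o,r)=0$ whenever it is defined. Indeed, this holds initially, and the symbol does not change while the pair is not past. A pair that ceases to be past is held, and its register has only the neuron for symbol 0. The proof of part (c) therefore never calls for a deleted neuron. All accumulation points have $s=1$, and so $s\to1$. ∎

## 7 Conclusions

The link between large weights and long computations in symmetric networks turns out to be a consequence of binary states. An analog Hopfield net can spread a fixed amount of energy over exponentially many full transitions, using constant-size weights and a number of neurons that is logarithmic in the number of transitions. This confirms the efficiency gain suggested by Šíma et al. (2000) for a measure that does not reward idling. The maximum activity at length $M$ is $2^{\Theta(M)}$ for analog nets, against $2^{O(\sqrt M)}$ for binary ones (see sections 3 and 5). The extra activity can drive arbitrary computations (see sections 4 and 6), at the price of a quadratic slowdown that cannot be avoided.

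Our constructions rely on the exact linearity of the activation function between its saturation points and on exact, though short, weights. We have not shown that they tolerate perturbed weights or noise of constant size. It remains open whether bounded nets with a smooth sigmoid, such as the hyperbolic tangent, can have exponential activity.
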